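# Faster Approximate All Pairwise CoSimRanks via Hashing and Collision Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoSimRank scores two nodes of a graph by how often random walks started from them meet. For a graph with $n$ nodes, the RPCS algorithm of Yang and Xiao approximates all scores to absolute error $\epsilon$, with high probability, in $O(n^2\epsilon^{-2}\ln n\ln(1/\epsilon))$ time. Substituting a Count-Min sketch for its random projection lowers the factor $\epsilon^{-2}$ to $\epsilon^{-1}$. We present HCCS, which gives the same guarantee in
$$O(n^2\epsilon^{-2/3}\ln n)$$
worst-case time, without fast matrix multiplication. HCCS hashes the nodes into too few buckets to be accurate, estimates the resulting error by sampling, and subtracts it. With an $O(n^\tau)$ multiplication routine, the exponent of $1/\epsilon$ becomes $2-4/\tau$, which is below that of both sketches for every $\tau\in(2,3]$. With current rectangular multiplication bounds, error $1/n$ takes $O(n^{2.184})$ time, against $n^{2.25+o(1)}$ for the earlier methods. If a constant relative error is also allowed, the exponent $2/3$ drops to $1/2$, which is optimal for combinatorial algorithms under the Boolean matrix multiplication hypothesis. The method extends to SimRank.

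**Keywords:** CoSimRank, hashing, sampling, approximate algorithm.

## 1 Introduction

Many tasks on graphs require a score for how alike two nodes are. CoSimRank [1] obtains one by starting an independent random walk at each of the two nodes and counting their expected meetings, with later meetings discounted. It was introduced for synonym and lexicon extraction. Its relative SimRank [2] counts only the first meeting.

The all pairwise query asks for every score to within absolute error $\epsilon$. The iterative methods [1,3,4] need cubic time in the worst case. Yang and Xiao [5] avoid this for large $\epsilon$ by projecting the walk distributions to $O(\epsilon^{-2}\ln n)$ dimensions. Their algorithm, RPCS, loses its advantage once $\epsilon$ reaches $n^{-1/2}$. Known tools do somewhat better than the published bound: a Count-Min sketch [6] needs only $O(1/\epsilon)$ dimensions, and the matrix products benefit from recent multiplication algorithms [7,8]. We therefore compare against these combinations too.

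We propose HCCS (**H**ash-and-**C**orrect **C**o**S**imRank). Hashing the nodes into $d$ buckets overestimates every score by $O(1/d)$ in expectation, whatever the size of the score. These excesses form a nonnegative matrix, from which we can sample by walking backwards from two colliding nodes. Because the excess is already small, it need only be estimated to relative accuracy about $\epsilon d$. This takes about $(\epsilon d)^{-2}$ samples per pair. The cost per pair is thus $d+(\epsilon d)^{-2}$, which is $O(\epsilon^{-2/3})$ at $d=\epsilon^{-2/3}$. In particular, HCCS is truly subcubic for $\epsilon=n^{-\beta}$ with any $\beta<3/2$, using only schoolbook products.

Section 2 fixes notation and defines the problem, and Section 3 discusses earlier work. Section 4 describes and analyzes HCCS. Section 5 gives two extensions and conditional lower bounds, and Section 6 concludes.

## 2 Preliminary

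### 2.1 Notations and Terminology

Let $G$ be a directed graph with node set $V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. Its transition matrix $\mathbf P$ has $\mathbf P[i,j]=1/\mathrm{outdeg}(i)$ if $(i,j)$ is an edge, and $0$ otherwise. We use only that $\mathbf P$ is nonnegative with row sums at most $1$, so edge weights and nodes without out-edges are also allowed. For an $n\times n$ matrix $\mathbf B$, write
$$\|\mathbf B\|_{\max}=\max_{i,j}|\mathbf B[i,j]|,\qquad \Phi_k(\mathbf B)=\mathbf P^k\,\mathbf B\,(\mathbf P^k)^\top .$$

As in [5], operations on real numbers and uniform random draws have unit cost, and the damping factor $c\in(0,1)$ is a constant. For $d'=\min\{d,n\}$, let $M(n,d)\ge n^2$ bound the time to multiply an $n\times n$ matrix by an $n\times d'$ matrix, and also an $n\times d'$ matrix by a $d'\times n$ matrix. Schoolbook multiplication gives $M(n,d)=O(n^2d)$. The notation $\tilde O$ hides logarithmic factors.

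**Table 1. Main symbols.**

| Symbol | Meaning |
|---|---|
| $\mathbf S,\ \widehat{\mathbf S}$ | Exact and approximate CoSimRank matrices |
| $c,\ \epsilon,\ p_f$ | Damping factor, absolute error, failure probability |
| $d,\ N$ | Bucket budget and sample budget |
| $t,\ R$ | Longest walk length and number of rounds |

**Lemma 1.** *The map $\Phi_k$ is linear, sends nonnegative matrices to nonnegative matrices, and satisfies $\|\Phi_k(\mathbf B)\|_{\max}\le\|\mathbf B\|_{\max}$.*

*Proof.* By induction, $\mathbf P^k$ is nonnegative with row sums at most $1$. Hence in
$$\Phi_k(\mathbf B)[i,j]=\sum_{x,y}\mathbf P^k[i,x]\,\mathbf P^k[j,y]\,\mathbf B[x,y]$$
the coefficients of the entries $\mathbf B[x,y]$ are nonnegative and sum to at most $1$. ∎

### 2.2 Problem Definition

**Definition 1 (CoSimRank [1]).** The CoSimRank matrix of $G$ is $\mathbf S=\sum_{k\ge0}c^k\Phi_k(\mathbf I)$.

**Definition 2 ($\epsilon$-approximate all pairwise query [3,5]).** Given $G$ and $\epsilon$, output a matrix $\widehat{\mathbf S}$ with $\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le\epsilon$.

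We assume $\epsilon\le1$, since a larger value can be replaced by $1$. Put
$$t=\left\lceil\frac{\ln\frac{2}{(1-c)\epsilon}}{\ln(1/c)}\right\rceil,\qquad \mathbf S_t=\sum_{k=0}^{t}c^k\Phi_k(\mathbf I). \tag{1}$$
Lemma 1 gives
$$\|\mathbf S-\mathbf S_t\|_{\max}\le \frac{c^{t+1}}{1-c}\le\frac\epsilon2. \tag{2}$$

## 3 Related Work

We first describe the competing methods, whose costs appear in Table 2, and then the sources of our techniques.

**Table 2. Worst-case time for the $\epsilon$-approximate query, without logarithmic factors.** The last two columns give the exponent of $n$, rounded up and omitting $o(1)$, when every method uses the bounds of [7,8].

| Method | Schoolbook | $O(n^\tau)$ multiplication | $\epsilon=n^{-3/4}$ | $\epsilon=n^{-1}$ |
|---|---|---|---|---|
| PowerMethod [1], Co-Simmate [3] | $n^3$ | $n^\tau$ | 2.25 | 2.25 |
| RPCS [5] | $n^2\epsilon^{-2}$ | $n^2\epsilon^{-2(\tau-2)}$ | 2.25 | 2.25 |
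| RPCS with Count-Min [6] | $n^2\epsilon^{-1}$ | $n^2\epsilon^{-(\tau-2)}$ | 2.084 | 2.25 |
| **HCCS** | $n^2\epsilon^{-2/3}$ | $n^2\epsilon^{-2(\tau-2)/\tau}$ | **2.066** | **2.184** |

**Iterative methods.** PowerMethod [1] applies $\mathbf X\mapsto\mathbf I+c\mathbf P\mathbf X\mathbf P^\top$ for $t$ steps. Co-Simmate [3] uses repeated squaring to need only $O(\ln t)$ steps. F-CoSim [4] starts from a spanning polytree and has the same worst-case bound as PowerMethod. With sparse products, PowerMethod costs $O(n(m+n)t)$. It therefore remains preferable to schoolbook HCCS when the average degree is below roughly $\epsilon^{-2/3}$.

**RPCS.** Yang and Xiao [5] replace $\Phi_k(\mathbf I)$ by $(\mathbf P^k\mathbf T)(\mathbf P^k\mathbf T)^\top$, where $\mathbf T$ is a scaled Gaussian matrix with $O(\epsilon^{-2}\ln n)$ columns. Their main theorem shows that this answers the query with high probability. We keep their idea of propagating a thin matrix through the graph.

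**Count-Min.** Hashing two probability vectors into $d$ buckets raises their inner product by at most $1/d$ in expectation [6]. Larsen, Pagh and Tětek [9] prove a related bound for signed hashing. Using a hash matrix in RPCS and taking medians gives time $\tilde O(M(n,\lceil 1/\epsilon\rceil))$. We have not seen this stated for CoSimRank, but it is immediate and we treat it as known.

**Sampling matrix products.** Cohen and Lewis [10] estimate a product of nonnegative matrices by sampling paths. Apers, Cornelissen and Wang [11] refine the method and bound its cost by the largest entry of the product times the sum of its entries, divided by $\epsilon^2$. Algorithm 2 below is this sampler. Applied directly to $\Phi_k(\mathbf I)$, that bound is $n^2\epsilon^{-2}$ in the worst case. Our contribution is to apply it to the *error of the hash*, for which both factors shrink by $d$.

The exponent $2/3$ appears in work of Gopalan, Meka, Raghavendra, Singhal and Wigderson [12]. They show that two parties, each holding a distribution, need $\tilde\Theta(\epsilon^{-2/3})$ bits of communication to estimate the inner product. That result concerns one pair and does not charge for computation. Here the distributions are the rows of $\mathbf P^k$, which we cannot afford to compute. Correcting a hashed estimate to beat an $\epsilon^{-2}$ bound also has a precedent in the Hamming distance algorithm of Kopelowitz and Porat [13].

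## 4 The HCCS Algorithm

Let $h$ assign the nodes to buckets. Let $\mathbf T$ be the $0/1$ matrix with one column for each nonempty bucket $b$, where $\mathbf T[x,b]=1$ exactly when $h(x)=b$. Let $\mathbf K$ be the $0/1$ *collision matrix*, where $\mathbf K[x,y]=1$ exactly when $x\ne y$ and $h(x)=h(y)$. Then $\mathbf T\mathbf T^\top=\mathbf I+\mathbf K$. With $\mathbf H=\mathbf P^k\mathbf T$, this gives
$$\Phi_k(\mathbf I)=\mathbf H\mathbf H^\top-\Phi_k(\mathbf K). \tag{3}$$
HCCS computes the first term exactly and estimates the second. Section 4.1 states the algorithm, Section 4.2 proves its guarantee, and Section 4.3 selects the number of buckets.

### 4.1 Main Algorithm

**Algorithm 1: HCCS.** *Input:* $G,c,\epsilon,p_f$ and an integer $d\ge1$. *Output:* $\widehat{\mathbf S}$.

1. Define $t$ by (1). Set $N\leftarrow\big(\frac{32n}{(1-c)\epsilon d}\big)^2$, and let $R$ be the least odd integer with $R\ge8\ln(n^2/p_f)$.
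2. For $r=1,\dots,R$, set $\mathbf Z_r\leftarrow\mathbf I$, and for $k=1,\dots,t$ do:
   - (a) Set $d_k\leftarrow\lceil c^{k/2}d\rceil$ and $N_k\leftarrow\lceil c^{k/2}N\rceil$.
   - (b) Draw $h(1),\dots,h(n)$ independently and uniformly from $\{1,\dots,d_k\}$. Form $\mathbf T$ and $\mathbf K$.
   - (c) Compute $\mathbf H\leftarrow\mathbf P^k\mathbf T$ by $k$ successive multiplications by $\mathbf P$.
   - (d) Set $\mathbf Y_k\leftarrow\mathbf H\mathbf H^\top-\mathsf{Sample}(\mathbf K,k,N_k)$ and $\mathbf Z_r\leftarrow\mathbf Z_r+c^k\mathbf Y_k$.
3. Return the entrywise median of $\mathbf Z_1,\dots,\mathbf Z_R$.

Each round produces an independent estimate $\mathbf Z_r$ of $\mathbf S_t$. Long walks carry little weight, so step (a) gives them fewer buckets and samples. This avoids a factor $\ln(1/\epsilon)$ in the final bound.

**Algorithm 2: Sample.** *Input:* a nonnegative $n\times n$ matrix $\mathbf K$ and integers $k,L\ge1$. *Output:* an estimate $\widehat{\mathbf C}$ of $\Phi_k(\mathbf K)$.

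1. Let $\mathbf w_0$ be the all-ones row vector. Set $\mathbf w_\ell\leftarrow\mathbf w_{\ell-1}\mathbf P$ for $\ell=1,\dots,k$.
2. Set $\mu\leftarrow\mathbf w_k\mathbf K\mathbf w_k^\top$ and $\widehat{\mathbf C}\leftarrow\mathbf 0$. If $\mu=0$, return $\widehat{\mathbf C}$.
3. Repeat $L$ times, independently:
   - (a) Draw $(x_k,y_k)$, choosing $(x,y)$ with probability $\mathbf w_k[x]\,\mathbf K[x,y]\,\mathbf w_k[y]/\mu$.
   - (b) For $\ell=k,\dots,1$, draw $x_{\ell-1}$, choosing $u$ with probability $\mathbf w_{\ell-1}[u]\,\mathbf P[u,x_\ell]/\mathbf w_\ell[x_\ell]$. Independently draw $y_{\ell-1}$ from $y_\ell$ by the same rule.
   - (c) Add $\mu/L$ to $\widehat{\mathbf C}[x_0,y_0]$.
4. Return $\widehat{\mathbf C}$.

Thus the sampler picks a colliding pair, walks backwards from both of its nodes, and credits the pair at which the walks arrive. It never forms $\mathbf P^k$.

### 4.2 Analysis

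We need two lemmas. The first is the guarantee of the path sampler [10,11], proved here in the form we use.

**Lemma 2.** *Let $\mathbf C=\Phi_k(\mathbf K)$. In Algorithm 2, $\mu$ is the sum of the entries of $\mathbf C$, and for all $i,j$,*
$$\mathbb E\,\widehat{\mathbf C}[i,j]=\mathbf C[i,j],\qquad \operatorname{Var}\widehat{\mathbf C}[i,j]\le\frac{\mu\,\mathbf C[i,j]}{L}.$$
*The running time is $O(k(n^2+L))$.*

*Proof.* Since $\mathbf w_k=\mathbf w_0\mathbf P^k$, we have $\mu=\mathbf w_0\mathbf C\mathbf w_0^\top$, the sum of the entries of $\mathbf C$. If $\mu=0$, then $\mathbf C=\mathbf 0$ and the output is exact.

Suppose $\mu>0$. Every node drawn at level $\ell$ has a positive entry in $\mathbf w_\ell$. The probabilities in step 3(b) sum to $1$ because $\mathbf w_\ell=\mathbf w_{\ell-1}\mathbf P$. Given $x_k=x$, a sequence $x_{k-1},\dots,x_0$ has probability
$$\prod_{\ell=1}^k\frac{\mathbf w_{\ell-1}[x_{\ell-1}]\,\mathbf P[x_{\ell-1},x_\ell]}{\mathbf w_\ell[x_\ell]}=\frac1{\mathbf w_k[x]}\prod_{\ell=1}^k\mathbf P[x_{\ell-1},x_\ell].$$
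Summing over sequences, $x_0=i$ with probability $\mathbf P^k[i,x]/\mathbf w_k[x]$. If $\mathbf w_k[x]=0$, then column $x$ of $\mathbf P^k$ is zero, so such nodes contribute nothing to $\mathbf C$. Therefore
$$\Pr[(x_0,y_0)=(i,j)]=\frac1\mu\sum_{x,y}\mathbf P^k[i,x]\,\mathbf K[x,y]\,\mathbf P^k[j,y]=\frac{\mathbf C[i,j]}\mu .$$
So $\widehat{\mathbf C}[i,j]$ is $\mu/L$ times a binomial variable with parameters $L$ and $\mathbf C[i,j]/\mu$. This gives the mean and the variance bound.

The alias method [14] samples from a distribution on $s$ outcomes in $O(1)$ time after $O(s)$ preprocessing. We build one table of size $n^2$ for step 3(a), and at most $kn$ tables of size $n$ for step 3(b). These tables and steps 1–2 cost $O(kn^2)$. Each sample then costs $O(k)$. ∎

The second lemma shows that the gains from hashing and from sampling multiply.

**Lemma 3.** *In every round of Algorithm 1, for all $k,i,j$,*
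$$\mathbb E\,\big|\mathbf Y_k[i,j]-\Phi_k(\mathbf I)[i,j]\big|\le\frac{n}{d_k\sqrt{N_k}} .$$

*Proof.* Let $\mathbf C=\Phi_k(\mathbf K)$, let $\mu$ be the sum of its entries, and let $\widehat{\mathbf C}$ be the output of the sampler. By (3),
$$\mathbf Y_k-\Phi_k(\mathbf I)=\mathbf C-\widehat{\mathbf C}.$$
Every entry of $\mathbb E\,\mathbf K$ is $0$ or $1/d_k$, and $\mathbb E\,\mathbf C=\Phi_k(\mathbb E\,\mathbf K)$. By Lemma 1,
$$\mathbb E\,\mathbf C[i,j]\le\frac1{d_k},\qquad \mathbb E\,\mu\le\frac{n^2}{d_k}.$$
Conditionally on $h$, Lemma 2 and Jensen's inequality give
$$\mathbb E\big[\,|\mathbf C[i,j]-\widehat{\mathbf C}[i,j]|\ \big|\ h\big]\le\sqrt{\mu\,\mathbf C[i,j]/N_k}.$$
The variables $\mu$ and $\mathbf C[i,j]$ both depend on $h$, but Cauchy–Schwarz yields
$$\mathbb E\sqrt{\mu\,\mathbf C[i,j]}\le\sqrt{\mathbb E\,\mu\cdot\mathbb E\,\mathbf C[i,j]}\le n/d_k .$$
Averaging the conditional bound over $h$ finishes the proof. ∎

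**Theorem 1.** *For every integer $d\ge1$, Algorithm 1 returns $\widehat{\mathbf S}$ such that $\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le\epsilon$ with probability at least $1-p_f$. Its worst-case running time is*
$$O\left(\left(\sum_{k=1}^{t}k\,M\big(n,\lceil c^{k/2}d\rceil\big)+\frac{n^2}{(\epsilon d)^2}\right)\ln\frac n{p_f}\right). \tag{4}$$

*Proof.* Fix a pair $i,j$ and a round $r$. Put $q=c^{1/4}$, so that $1-c=1-q^4\le4(1-q)$. Since $d_k\sqrt{N_k}\ge c^{3k/4}d\sqrt N$, Lemma 3 gives
$$\mathbb E\,\big|\mathbf Z_r[i,j]-\mathbf S_t[i,j]\big|\le\sum_{k=1}^t\frac{c^kn}{d_k\sqrt{N_k}}\le\frac{n}{d\sqrt N}\sum_{k\ge1}q^k\le\frac{(1-c)\epsilon}{32}\cdot\frac4{1-c}=\frac\epsilon8 . \tag{5}$$
By Markov's inequality, this error exceeds $\epsilon/2$ with probability at most $1/4$. By (2), $\mathbf Z_r[i,j]$ is then within $\epsilon$ of $\mathbf S[i,j]$ with probability at least $3/4$.

The median is off by more than $\epsilon$ only if at least half of the $R$ independent rounds are. Hoeffding's inequality bounds the probability of this by $e^{-R/8}\le p_f/n^2$. A union bound over the $n^2$ pairs proves the accuracy claim.

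For the running time, step 2(b) costs $O(n^2)$, by comparing all pairs of hash values. The matrix $\mathbf T$ has at most $\min\{d_k,n\}$ columns, so $\mathbf H$ and $\mathbf H\mathbf H^\top$ cost $O(kM(n,d_k))$. Sampling costs $O(kn^2+kN_k)$ by Lemma 2. We have $N_k\le c^{k/2}N+1$, $\sum_kkc^{k/2}=O(1)$ and $M(n,d_k)\ge n^2$. Hence one round costs $O(\sum_kkM(n,d_k)+N)$. The medians cost $O(n^2R)$ by linear-time selection, and (4) follows. ∎

**Remark (space).** With schoolbook products, the algorithm as stated uses $O(n^2(t+R))$ words. Two changes reduce this to $O(n^2+nt)$ at a constant factor in time.

First, advance the backward walks in batches of $n^2$ and keep only the current level's alias tables, rebuilding them for each batch.

Second, replace the median as follows. Run the rounds with $\epsilon/8$ in place of $\epsilon$. By (2), (5) and Markov's inequality, each estimate is within $\epsilon/4$ of the truth with probability at least $11/12$. For a suitable $R=O(\ln(n/p_f))$, with probability at least $1-p_f$, every pair has at least $7R/8$ such estimates. Round all estimates to the nearest multiple of $\epsilon/2$, with ties rounded up. The accurate ones fall on at most two values, both within $\epsilon/2$ of the truth.

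For each pair, keep a Misra–Gries summary with three counters [15]. It never overcounts a value, and it undercounts by at most $R/4$. One of the two accurate values ends with count at least $7R/16-R/4>R/8$, while every other value occurs at most $R/8$ times. So we may output the value with the largest count.

### 4.3 Choosing $d$

The first term of (4) grows with $d$ and the second shrinks. Balancing them gives the bounds announced above.

**Corollary 1.** *Suppose that $s\times s$ matrices can be multiplied in $O(s^\tau)$ time, for a fixed $\tau\in(2,3]$. With $d=\lceil\epsilon^{-2/\tau}\rceil$, HCCS runs in time*
$$O\big(n^2\epsilon^{-(2-4/\tau)}\ln(n/p_f)\big).$$
*In particular, schoolbook multiplication gives $O(n^2\epsilon^{-2/3}\ln(n/p_f))$.*

*Proof.* Splitting into square blocks of side $\min\{d,n\}$ gives $M(n,d)=O(n^2d^{\tau-2})$. Since $0<\tau-2\le1$, we have $d_k^{\tau-2}\le c^{k(\tau-2)/2}d^{\tau-2}+1$. The sum in (4) is therefore $O(n^2(d^{\tau-2}+t^2))$. Each of $d^{\tau-2}$, $(\epsilon d)^{-2}$ and $t^2=O(\ln^2(2/\epsilon))$ is $O(\epsilon^{-(2-4/\tau)})$. ∎

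Strassen's algorithm gives an exponent of $1/\epsilon$ below $0.576$. The bound $\omega\le9/4$ on the matrix multiplication exponent [7] gives any exponent above $2/9$.

When $\epsilon$ is an inverse power of $n$, rectangular multiplication does better. Let
$$g(\kappa)=1+\kappa+\frac1{4\kappa}.$$
Extending [7], Uznański [8, Corollary 1.2] shows that for fixed $\kappa\ge1/2$, an $n\times\lceil n^\kappa\rceil$ by $\lceil n^\kappa\rceil\times n$ product over the reals takes $n^{g(\kappa)+o(1)}$ operations. Multiplication exponents are invariant under permuting the three dimensions. Hence $M(n,\lceil n^\kappa\rceil)\le n^{g(\kappa)+o(1)}$ for $\kappa\in[1/2,1]$. Among our results, only the exponent $2/9$ and the next corollary depend on these two preprints.

**Corollary 2.** *Let $\epsilon=n^{-\beta}$ for a fixed $\beta\in[1/2,9/8]$, and let $p_f=1/n$. For a suitable $d$, HCCS runs in $n^{f(\beta)+o(1)}$ time, where*
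$$f(\beta)=\frac{5+4\beta-\sqrt{(1+2\beta)^2-3}}{3}.$$
*For $1/2<\beta<9/8$, this is strictly less than $g(\min\{\beta,1\})$, the best exponent that the other methods of Table 2 obtain from the same bounds.*

*Proof.* The function $3\kappa+\frac1{4\kappa}$ increases strictly from $2$ to $13/4$ on $[1/2,1]$. It therefore equals $1+2\beta$ at exactly one point of this interval, namely
$$\kappa=\frac{1+2\beta+\sqrt{(1+2\beta)^2-3}}6 .$$
At this point, $g(\kappa)=2+2\beta-2\kappa=f(\beta)$. Take $d=\lceil n^\kappa\rceil$. Since $d_k\le d$ and $t=O(\ln n)$, both terms of (4) are at most $n^{f(\beta)+o(1)}$.

If $1/2<\beta<9/8$, then $1/2<\kappa<1$. The function $g$ increases strictly on $[1/2,1]$, so $2+2\beta-2\kappa=g(\kappa)>g(1/2)=2$. Thus $\kappa<\min\{\beta,1\}$, and $g(\kappa)<g(\min\{\beta,1\})$. ∎

For example, $f(1)=3-\sqrt6/3<2.184$. Also $f(1/2)=2$, so every $\epsilon\ge n^{-1/2}$ takes $n^{2+o(1)}$ time, which Count-Min also achieves with [8].

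## 5 Extensions and Lower Bounds

### 5.1 Allowing a Relative Error

Suppose large scores may have a proportionally larger error. For $\eta\in(0,1]$, we ask that
$$|\widehat{\mathbf S}[i,j]-\mathbf S[i,j]|\le\epsilon+\eta\,\mathbf S[i,j]\qquad\text{for all }i,j. \tag{6}$$
Here it suffices to treat the heaviest columns of $\mathbf P^k$ exactly, as in the sparse multiplication algorithm of Yuster and Zwick [16], and to sample the rest.

**Theorem 2.** *Guarantee (6) can be met with probability at least $1-p_f$ in $O(n^2(\epsilon\eta)^{-1/2}\ln(n/p_f))$ time, using schoolbook products.*

*Proof.* Change Algorithm 1 in three places.

- Set $d=\lceil(\epsilon\eta)^{-1/2}\rceil$ and $N=2n^2/(d\epsilon\eta)$.
- In step 2(b), compute $\mathbf w_k$ as in Algorithm 2, and let $U$ index its $\min\{d_k,n\}$ largest entries. Let $\mathbf T$ consist of the columns of $\mathbf I$ indexed by $U$, and let $\mathbf K=\mathbf I-\mathbf T\mathbf T^\top$.
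- In step 2(d), add the sampled matrix instead of subtracting it.

Now $\mathbf K$ is a diagonal $0/1$ matrix and $\Phi_k(\mathbf I)=\mathbf H\mathbf H^\top+\Phi_k(\mathbf K)$. By Lemma 2, $\mathbb E\,\mathbf Z_r=\mathbf S_t$.

The entries of $\mathbf w_k$ sum to at most $n$, so each entry outside $U$ is at most $n/d_k$. Hence $\mu=\sum_{x\notin U}\mathbf w_k[x]^2\le n^2/d_k$. The levels are independent, $\Phi_k(\mathbf K)\le\Phi_k(\mathbf I)$ entrywise, and $d_kN_k\ge c^kdN$. Lemma 2 therefore gives
$$\operatorname{Var}\mathbf Z_r[i,j]\le\sum_{k=1}^t\frac{c^{2k}n^2}{d_kN_k}\Phi_k(\mathbf I)[i,j]\le\frac{\epsilon\eta}2\,\mathbf S[i,j]\le\frac14\Big(\frac\epsilon2+\eta\,\mathbf S[i,j]\Big)^2 .$$
By Chebyshev's inequality and (2), one round satisfies (6) for a given pair with probability at least $3/4$. The median argument of Theorem 1 completes the accuracy proof. As in Corollary 1, a round costs $O(n^2(d+t^2)+N)=O(n^2(\epsilon\eta)^{-1/2})$. ∎

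### 5.2 SimRank

In this subsection, $\mathbf P$ is the transition matrix of the reversed graph. The SimRank matrix $\mathbf S^*$ [2] has entries in $[0,1]$ and unit diagonal, and satisfies $\mathbf S^*[i,j]=c\,\Phi_1(\mathbf S^*)[i,j]$ for $i\ne j$. Querying the SLING index [17] on all pairs takes $\tilde O(n^2/\epsilon+n/\epsilon^2)$ time. We improve this by combining HCCS with the diagonal-correction form of SimRank [18], using one correction per iteration as in [19].

**Theorem 3.** *Let $Q=\lceil\ln(2/\epsilon)/\ln(1/c)\rceil$. With probability at least $1-p_f$, all SimRank values can be computed to absolute error $\epsilon$ in $O(n^2\epsilon^{-2/3}Q\ln(nQ/p_f))$ time.*

*Proof.* First, HCCS can approximate $\sum_{k\ge1}c^k\Phi_k(\mathbf W_k)$ for any diagonal matrices $\mathbf W_k$ with entries in $[0,1]$. Start each $\mathbf Z_r$ at zero, replace $\mathbf H\mathbf H^\top$ by $(\mathbf P^k\mathbf W_k\mathbf T)\mathbf H^\top$, and pass $\mathbf W_k\mathbf K$ to the sampler. We have $\mathbf W_k\mathbf T\mathbf T^\top=\mathbf W_k+\mathbf W_k\mathbf K$, $\|\mathbf W_k\|_{\max}\le 1$, and $0\le\mathbf W_k\mathbf K\le\mathbf K$ entrywise. So the proofs of (2), Lemma 3 and Theorem 1 apply unchanged.

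Let $\delta=\min\{\epsilon/2,1-c\}$ and $\mathbf D_0=\mathbf I$. For $s=1,\dots,Q$, use this variant with fresh randomness, error $\delta$ and failure probability $p_f/Q$ to compute an estimate $\widehat{\mathbf B}_s$ of
$$\mathbf B_s=\sum_{k=1}^sc^k\Phi_k(\mathbf D_{s-k}).$$
Let $\mathbf D_s$ be the diagonal matrix with entries $1-\widehat{\mathbf B}_s[i,i]$, clipped to $[0,1]$. Output $\widehat{\mathbf B}_Q$ with its diagonal set to $1$. Corollary 1 gives the running time.

Assume that all $Q$ calls succeed. Put $\mathbf F_0=\mathbf I$ and $\mathbf F_s=\mathbf D_s+\mathbf B_s$, so that $\mathbf B_s=c\,\Phi_1(\mathbf F_{s-1})$. We show by induction that the entries of $\mathbf F_s$ lie in $[0,1+\delta]$ and that
$$\|\mathbf F_s-\mathbf S^*\|_{\max}\le\max\{\delta,c^s\}.$$
Both statements hold for $s=0$. For $s\ge1$, Lemma 1 and $c(1+\delta)\le1$ place the entries of $\mathbf B_s$ in $[0,1]$. Clipping therefore cannot increase the error in $\mathbf D_s$, and $|\mathbf F_s[i,i]-1|\le\delta$. Off the diagonal, $\mathbf F_s=\mathbf B_s$ and $\mathbf F_s-\mathbf S^*$ agrees with $c\,\Phi_1(\mathbf F_{s-1}-\mathbf S^*)$. Lemma 1 completes the induction.

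The output thus has error at most $\delta+\max\{\delta,c^Q\}\le\epsilon$. ∎

### 5.3 Conditional Lower Bounds

The Boolean matrix multiplication (BMM) hypothesis states that no combinatorial algorithm multiplies two $n\times n$ Boolean matrices in $O(n^{3-\gamma})$ time for a constant $\gamma>0$; see [20,21]. As usual, "combinatorial" is an informal term that excludes Strassen-like methods. The reductions below hold for arbitrary algorithms.

**Lemma 4.** *Let $\mathbf X,\mathbf Y\in\{0,1\}^{n\times s}$, with $s\le n$, have row sums $a_i$ and $b_j$. In $O(n^2)$ time one can build an unweighted graph on $4n$ nodes, including nodes $u_i,v_j$, such that*
$$(\mathbf X\mathbf Y^\top)[i,j]=\frac{1-c}{c}\,a_ib_j\,\mathbf S[u_i,v_j].$$

*Proof.* Create nodes $u_x,v_x,z_x,z'_x$ for $1\le x\le n$, with edges $z_x\to z'_x$ and $z'_x\to z_x$. Add $u_i\to z_x$ when $\mathbf X[i,x]=1$, and $v_j\to z_x$ when $\mathbf Y[j,x]=1$. Give the node of any zero row a single edge to $z_1$.

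If $a_ib_j=0$, both sides vanish. Otherwise, the walks from $u_i$ and $v_j$ coincide at a step $k\ge1$ exactly when they coincide at step $1$. This has probability $(\mathbf X\mathbf Y^\top)[i,j]/(a_ib_j)$. Summing with weights $c^k$ proves the identity. ∎

**Theorem 4.** *Fix $\beta,\gamma>0$. Consider algorithms that succeed with probability at least $2/3$ on $n$-node graphs with $\epsilon=n^{-\beta}$.*

*(a) Let $\beta\le2$ and $\gamma\le\beta/2$. If (6) with $\eta=1/2$ can be met in $O(n^{2-\gamma}\epsilon^{-1/2})$ time, then BMM has a randomized $O(n^{3-\gamma}\ln n)$-time algorithm.*

*(b) Let $\beta\le3/2$, $\gamma\le2\beta/3$ and $r=\lfloor n^{2\beta/3}\rfloor$. If the $\epsilon$-approximate query can be answered in $O(n^{2-\gamma}\epsilon^{-2/3})$ time, then the integer product of $n\times r$ and $r\times n$ binary matrices can be approximated, with high probability, to entrywise error $O(n^{-\gamma/2}\sqrt r)$ in $O(n^{2-\gamma/2}\,r\ln n)$ time.*

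*Proof.* In both parts, split the inner dimension into blocks of width at most $s$ and apply Lemma 4 to each block, so that $\epsilon=(4n)^{-\beta}$. Entrywise medians of $O(\ln n)$ runs make all blocks succeed with high probability.

(a) Take $s=\min\{n,\lfloor\sqrt{c/(5\epsilon)}\rfloor\}=\Theta(n^{\beta/2})$. Entries with $a_ib_j=0$ are zero. For the other entries, a zero product gives $\mathbf S[u_i,v_j]=0$, and hence an estimate of at most $\epsilon$. A nonzero product gives $\mathbf S[u_i,v_j]\ge c/s^2\ge5\epsilon$, and hence an estimate of at least $3\epsilon/2$. Thresholding recovers the Boolean product of each block, and we take the OR over the blocks. There are $O(n^{1-\beta/2})$ blocks, each costing $O(n^{2+\beta/2-\gamma}\ln n)$.

(b) Take $s=\lceil rn^{-\gamma/2}\rceil$. By Lemma 4, each block product is obtained with error $O(\epsilon s^2)=O(n^{-\gamma}\sqrt r)$, in $O(n^{2-\gamma}r\ln n)$ time. Adding the $O(n^{\gamma/2})$ block products proves the claim. ∎

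By part (a), the exponent $1/2$ in Theorem 2 is optimal for combinatorial algorithms under the BMM hypothesis, for every constant $\eta\le1/2$. The same lower bound applies to purely absolute error. It also bears on the target $O(n^2\ln n\ln(1/\epsilon))$ proposed in [5]: by the reduction with $\beta=2$, any algorithm meeting that target would solve BMM in $\tilde O(n^2)$ time.

Part (b) identifies an obstacle to improving $2/3$. Sampling $s$ of the $r$ coordinates gives error of order $r/\sqrt s$, so it saves no polynomial factor at error $\sqrt r$. We know of no combinatorial algorithm that does. This is evidence for the exponent $2/3$, but it is not a proof of optimality.

## 6 Conclusion

HCCS answers the $\epsilon$-approximate all pairwise CoSimRank query with high probability in $O(n^2\epsilon^{-2/3}\ln n)$ time. This improves the bound for RPCS by a factor of $\epsilon^{-4/3}\ln(1/\epsilon)$, and the bound for its Count-Min variant by a factor of about $\epsilon^{-1/3}$. A polynomial gain over both remains for $\epsilon=n^{-\beta}$, $1/2<\beta<9/8$, when all methods use the multiplication bounds of [7,8]. Our results are theoretical: we have neither tuned the constants nor run experiments. Under the BMM hypothesis, the best combinatorial exponent of $1/\epsilon$ for purely absolute error lies between $1/2$ and $2/3$, and its exact value is open.

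## References

1. S. Rothe, H. Schütze. CoSimRank: A flexible & efficient graph-theoretic similarity measure. ACL, 2014.
2. G. Jeh, J. Widom. SimRank: A measure of structural-context similarity. KDD, 2002.
3. W. Yu, J. A. McCann. Co-Simmate: Quick retrieving all pairwise Co-Simrank scores. ACL, 2015.
4. W. Yu, F. Wang. Fast exact CoSimRank search on evolving and static graphs. WWW, 2018.
5. R. Yang, X. Xiao. Fast approximate all pairwise CoSimRanks via random projection. WISE, 2021. arXiv:2010.11880.
6. G. Cormode, S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. J. Algorithms 55(1), 2005.
7. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
8. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
9. K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. ICML, 2021.
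10. E. Cohen, D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. J. Algorithms 30(2), 1999.
11. S. Apers, A. Cornelissen, S. Wang. Randomized and quantum approximate matrix multiplication. arXiv:2510.08509, 2025.
12. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
13. T. Kopelowitz, E. Porat. Breaking the variance: Approximating the Hamming distance in $1/\epsilon$ time per alignment. FOCS, 2015.
14. M. D. Vose. A linear algorithm for generating random numbers with a given distribution. IEEE Trans. Software Eng. 17(9), 1991.
15. J. Misra, D. Gries. Finding repeated elements. Sci. Comput. Program. 2(2), 1982.
16. R. Yuster, U. Zwick. Fast sparse matrix multiplication. ACM Trans. Algorithms 1(1), 2005.
17. B. Tian, X. Xiao. SLING: A near-optimal index structure for SimRank. SIGMOD, 2016.
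18. T. Maehara, M. Kusumoto, K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228, 2014.
19. W. Yu, J. A. McCann. High quality graph-based similarity search. SIGIR, 2015.
20. V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. J. ACM 65(5), 2018.
21. P. Cui, Y. Liu, D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.
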